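# One Head, One Chebyshev Step: the exact cost of causal masking in high-dimensional in-context regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention can solve a least-squares problem presented in its prompt. When the examples attend to each other in both directions, $O(\log\kappa+\log\log(1/\varepsilon))$ heads reach error $\varepsilon$ at condition number $\kappa$, in every dimension. We ask whether a causal network can have such a dimension-free guarantee, and prove that it cannot. As the dimension and the prompt length grow, the smallest worst-case error of a bias-free causal network with $m$ heads converges to exactly the error of $m$ steps of Chebyshev iteration. A dimension-free guarantee therefore requires $\Theta(\sqrt\kappa\log(1/\varepsilon))$ heads, exponentially more than without the mask. The theorem allows any depth, any width, and arbitrary weight matrices, which may vary with position. It extends to ridge regression, to all bounded spectral filters, and to block-causal and sparse masks. The proof uses the unboundedness of triangular truncation to show that an accurate network must, in the limit, ignore the order of its examples. Causality then limits it to one polynomial degree per head.

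## 1 Introduction

Linear regression is the standard test problem in the theory of in-context learning (Garg et al., 2022). One layer of linear attention can take a gradient step on the examples in its prompt (von Oswald et al., 2023a; Ahn et al., 2023). A deep network can do much more, because each layer can also precondition the examples. The resulting algorithms converge like Newton's method, in $O(\log\kappa+\log\log(1/\varepsilon))$ layers with a constant number of heads each (Fu et al., 2024; Vladymyrov et al., 2024). This count does not depend on the dimension or on the number of examples.

These constructions let every example attend to every other, whereas autoregressive models use a causal mask. Ding et al. (2024) showed that the gradient-descent weights converge to a suboptimal predictor under this mask. They suggested that the gap comes from the architecture and extends beyond their choice of weights. Other weights do converge to the right predictor, by running a first-order method separately at each position (von Oswald et al., 2023b). What remains open is the rate. Can some choice of causal weights match the dimension-free Newton guarantee, or at least beat first-order methods?

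We answer both questions negatively for linear attention. Our contributions are:

- We determine the limiting minimax error of causal networks with $m$ heads. For least squares it is $2\rho^m/(1+\rho^{2m})$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
- We obtain an exponential separation between dimension-free causal and bidirectional networks that holds over all weights. To our knowledge, the best previous lower bound for unrestricted weights was logarithmic in $\kappa$.
- We extend the lower bound to other estimators and masks, and to length-independent networks with smooth feed-forward and normalization blocks.
- We show that the separation is inherently a high-dimensional effect.

## 2 Related Works

**Lower bounds for in-context regression.** The closest result is due to Gatmiry et al. (2024). They prove that $\Omega(\log\kappa)$ linear attention layers are necessary in general. They also prove that order $\sqrt\kappa$ layers are necessary and sufficient for a restricted parametrization, with an upper bound based on Chebyshev iteration. Their restriction excludes the Newton-type constructions. We allow the network to rewrite its examples freely, so its output can have degree exponential in $m$. Oracle lower bounds for linear systems (Nemirovsky, 1992) do not apply either, since one head performs a matrix-vector product at every position.

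**Causal masks.** Ding et al. (2024) and von Oswald et al. (2023b) analyze particular causal weights. Fu et al. (2024) observe Newton-like convergence in causal softmax models trained on random prompts in dimension 20. This is compatible with our worst-case, high-dimensional result. MesaNet (von Oswald et al., 2025) solves a regression problem at every position by conjugate gradients, making repeated calls to causal linear attention.

**Techniques.** We use four established ideas:

- The passage to a subspace on which given matrices act as scalars comes from quantum error correction (Knill, Laflamme and Viola, 2000).
- The use of Ramsey's theorem to obtain a limit that depends only on relative order follows Brunel and Sucheston (1974).
- Triangular truncation is unbounded in operator norm (Kwapień and Pełczyński, 1970). Our use of this fact is related to multilinear Schur multipliers (Juschenko, Todorov and Turowska, 2009).
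- Bounding size by the rank of a matrix of word coefficients follows Nisan (1991).

## 3 Problem Setup

### 3.1 Linear Attention Architecture

A prompt consists of examples $z_j=(x_j,y_j)\in\mathbb R^{d+1}$, for $j\le N$, and a query $z_*=(q,0)$ at position $*=N+1$. The initial states are $h_t=E_tz_t$. Each layer performs the simultaneous update

$$h_t\leftarrow \phi_t(h_t)+\sum_i\sum_j\big(h_t^\top B^i_{tj}h_j\big)\,V^i_{tj}h_j, \tag{1}$$

where $i$ ranges over the heads of that layer. The output is $f=\omega^\top h_*$. Each layer has its own parameters, and a layer may have no heads. We write $m$ for the total number of heads in all layers. Depth, width and the size of the weights are unrestricted.

**Heads.** In standard linear attention, $B^i_{tj}$ is the product of the query and key matrices, and $V^i_{tj}$ is the value matrix. Dependence on $(t,j)$ also accommodates rotary embeddings, fixed decay factors and normalization by $1/t$.

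**Mask.** The network is *causal* if $B^i_{tj}=0$ whenever $j>t$. In a *prefix* network, every position may attend to every example.

**Tokenwise maps.** The map $\phi_t$ contains the skip connection and any other tokenwise computation. We consider two classes of networks.

**Definition 3.1.** A network is *polynomial of degree $\Delta$* if every $\phi_t$ is an odd polynomial map and $f$ has degree at most $\Delta$.

Every attention-only network, meaning one with linear $\phi_t$, is polynomial of degree $3^m$. This includes the linear attention model of Ding et al. (2024).

**Definition 3.2.** A causal network is *length-independent* if it uses the same parameters at all positions and for all $N$, each head sums over $j<t$ or over $j\le t$, and each $\phi$ is differentiable at $0$ with $\phi(0)=0$.

This class allows bias-free GELU and SwiGLU blocks of any width, and bias-free normalization with a positive stabilizing constant. In both classes the parameters may depend on $d$.

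### 3.2 Problem Statement

Let $X$ have rows $x_j^\top$, and put $C=X^\top X$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Fix $0\le\mu<1$ and a bounded function $\psi$ on $\{0\}\cup[\mu,1]$ with $\psi(0)=0$. Call $X$ *admissible* if the spectrum of $C$ lies in this set. The labels are $y=Xw$, and the error of a network is

$$\operatorname{err}(f)=\sup_{X\text{ admissible}}\ \sup_{0<|q|,|w|\le1}\frac{|f-q^\top\psi(C)w|}{|q|\,|w|}.$$

This normalization is the one used by Gatmiry et al. (2024). For a length-independent network, the supremum also ranges over $N$.

*Least squares with condition number $\kappa>1$* is the case $\mu=1/\kappa$ with $\psi=1$ on $[\mu,1]$. The target is then the minimum-norm prediction $q^\top X^+y$. *Ridge regression* is the case $\mu=0$ with $\psi(z)=z/(z+\lambda)$.

Our benchmark is the polynomial approximation error

$$\mathcal E_m(\psi)=\min_{\deg p\le m,\ p(0)=0}\ \sup_{z\in[\mu,1]}|p(z)-\psi(z)|.$$

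## 4 Causal Masking: One Chebyshev Step per Head

Section 4.1 determines the limiting error of causal networks. Section 4.2 examines the roles of the mask and of the dimension.

### 4.1 The exact error of causal networks

**Theorem 4.1 (Exact limiting error).** Let $m\ge1$, $\Delta\ge3^m$ and $\eta>0$. There is $n_0=n_0(m,\Delta,\eta,\psi)$ such that the following hold.

1. If $d,N\ge n_0$, every causal polynomial network of degree $\Delta$ with at most $m$ heads has $\operatorname{err}(f)\ge\mathcal E_m(\psi)-\eta$.
2. If $d\ge n_0$, every length-independent causal network with at most $m$ heads has $\operatorname{err}(f)\ge\mathcal E_m(\psi)-\eta$.
3. For every $d$, some length-independent, attention-only causal network with $m$ heads and width $2d+2$ has $\operatorname{err}(f)\le\mathcal E_m(\psi)$.

*Proof outline.* We place the data in a subspace on which the weights act as scalars, and split each example into many small copies. In the limit, the network computes a sum of products $x_{j_1}x_{j_1}^\top\cdots x_{j_k}x_{j_k}^\top$. The coefficient of a product depends only on the relative order of its indices.

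If two orders had different coefficients, this sum could perform triangular truncation and would be unbounded in high dimension. It is therefore a polynomial $p(C)$. Finally, the last example reaches the output through only $m$ attention scores. This bounds the rank of the Hankel matrix of $p$ by $m$, so $\deg p\le m$. The full proof is in Appendices A.1–A.4.

**Corollary 4.2 (Least squares).** Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Over attention-only causal networks with $m$ heads,

$$\lim_{d,N\to\infty}\ \inf_f\operatorname{err}(f)=\frac{2\rho^m}{1+\rho^{2m}}.$$

If $m$ heads suffice for error $\varepsilon$ for all $d$ and $N$, then $m\ge\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)$.

*Proof.* Among polynomials of degree at most $m$ that equal $1$ at $0$, the least maximum modulus on $[1/\kappa,1]$ is $1/T_m(\frac{\kappa+1}{\kappa-1})=2\rho^m/(1+\rho^{2m})$. Here $T_m$ is the Chebyshev polynomial. This value is at least $\rho^m$, and $\ln(1/\rho)\le2/(\sqrt\kappa-1)$. ∎

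Admissible prompts may have deficient rank. The same exponential rate is forced on full-rank prompts when the labels are arbitrary.

**Corollary 4.3 (Ridge regression and full rank).** For ridge regression with $\lambda=1/(\kappa-1)$,

$$\mathcal E_m(\psi)\ge\tfrac12(1-1/\kappa)\rho^m.$$

Now fix $m,\Delta,\eta$, and let $d$ and $N-d$ be sufficiently large. Suppose that a causal polynomial network of degree $\Delta$ with $m$ heads satisfies $|f-q^\top X^+y|\le\varepsilon|q||y|$ whenever $I/\kappa\preceq C\preceq I$ and $|q|,|y|\le1$. Then $\varepsilon\ge\frac12(1-1/\kappa)\rho^m-\eta$.

The proof, in Appendix A.5, uses a fixed block of initial examples to turn least squares into ridge regression.

### 4.2 Are the mask and the high dimension necessary?

#### 4.2.1 Removing the mask gives an exponential saving

For comparison, we give a version of the GD++ construction (von Oswald et al., 2023a; Vladymyrov et al., 2024).

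**Proposition 4.4 (Known).** For all $d$ and $N$, a prefix network with $m$ heads and width $d+1$ has least-squares error at most $\exp(-2^{m-1}/\kappa)$.

*Proof.* In layer $\ell=0,\dots,m-1$, apply $z_t\leftarrow z_t-\gamma_\ell\sum_{j\le N}\langle x_t,x_j\rangle z_j$. The current covariance satisfies $C_{\ell+1}=C_\ell(I-\gamma_\ell C_\ell)^2$. The negated query label ends at $q^\top\big(I-\prod_\ell(I-\gamma_\ell C_\ell)\big)w$.

Take $\gamma_\ell=\frac13(9/4)^\ell$, omitting the factor $\frac13$ in the last layer. A nonzero eigenvalue $\zeta_\ell$ of $(9/4)^\ell C_\ell$ stays in $(0,1]$ for $\ell\le m-1$, because

$$1-\zeta_{\ell+1}=\tfrac14(1-\zeta_\ell)^2(4-\zeta_\ell)\le(1-\zeta_\ell)^2\qquad(\ell<m-1).$$

On the corresponding eigenvector, the last factor of the product is at most $(1-1/\kappa)^{2^{m-1}}$, and all factors lie in $[0,1]$. ∎

Thus $1+\lceil\log_2(\kappa\ln(1/\varepsilon))\rceil$ heads suffice without the causal mask. A limited amount of bidirectional attention does not give this saving.

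**Corollary 4.5 (Other masks).** Suppose that examples do not attend to the query. Draw an edge $t\to j$ between distinct examples if some head has $B^i_{tj}\ne0$. Part 1 of Theorem 4.1 remains true whenever $d\ge n_0$ and some $n_0$ examples induce an acyclic graph.

*Proof.* Set all other examples to zero. Their states stay zero, so they can be deleted. The remaining network is causal after reordering, and reordering does not change the target. ∎

This covers block-causal masks with at least $n_0$ blocks. By Turán's theorem, it also covers every family of masks with $o(N^2)$ edges, for large $N$.

#### 4.2.2 The dimension must be large

**Proposition 4.6.** Let $\kappa\ge2$ and $\varepsilon\le1/2$. In dimension $d$, an attention-only causal network with $O\big(\log^2(\kappa/\varepsilon)\log(d\kappa/\varepsilon)\big)$ heads has least-squares error at most $\varepsilon$ for every $N$.

The proof, in Appendix A.6, follows the recursive least-squares gains along a decreasing sequence of regularizers. At fixed $\varepsilon$, a lower bound of order $\sqrt\kappa$ can therefore hold only when $\log d=\Omega(\sqrt\kappa/\log^2\kappa)$. Conversely, Corollary 4.2 shows that any head count polylogarithmic in $\kappa$ must also depend on the size of the prompt.

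## 5 Conclusion

Without a mask, one head can square the error of an in-context least-squares solver. Under a causal mask, a dimension-free guarantee improves by exactly one Chebyshev step per head. Rewriting the examples, increasing the width and varying the weights with position do not help. In this sense, the gap identified by Ding et al. (2024) is a property of the linear attention architecture.

**Limitations and Future Work.** Our proof gives no useful upper bound on $n_0$, and Proposition 4.6 shows that it must be very large. The optimal number of heads at a given finite dimension remains open. The hard prompts have a carefully chosen order, so the theorem makes no claim about independent random examples. Our model excludes additive biases and positional embeddings, convolutions, softmax, data-dependent recurrences, and the divisions used by conjugate gradients.

## A Appendix

### A.1 Word Coefficients of a Causal Network

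Put $Z_j=z_jz_j^\top$, and let $\Lambda_t$ be the derivative of $\phi_t$ at $0$. Starting from $M_t=E_t$, define matrices layer by layer through

$$M_t\leftarrow\Big(\Lambda_t+\sum_i\sum_{j<t}V^i_{tj}M_jZ_jM_j^\top(B^i_{tj})^\top\Big)M_t. \tag{2}$$

This is (1) with $h_t=M_tz_t$, after linearizing $\phi_t$ and dropping the summand $j=t$. The matrix $M_t$ involves only those $Z_j$ with $j<t$.

Expanding (2) writes $\omega^\top M_*z_*$ as a sum of *terms*

$$\xi^\top Z_{j_k}W_{k-1}Z_{j_{k-1}}\cdots W_1Z_{j_1}W_0z_*, \tag{3}$$

with constant vectors $\xi\in\mathbb R^{d+1}$ and constant $(d+1)\times(d+1)$ matrices $W_l$. We call $(j_1,\dots,j_k)$ the *word* of the term.

A layer with heads raises the maximal word length from $k$ to at most $3k+1$. A layer without heads creates no new terms. Hence all words have length at most $3^m\le\Delta$, and the number of terms is bounded by a function of $m$ and $N$ alone.

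The next lemma is the argument of Knill, Laflamme and Viola (2000), applied to real matrices.

**Lemma A.1.** Let $A_1,\dots,A_s\in\mathbb R^{d\times d}$ and $s'$ vectors in $\mathbb R^d$ be given, with $d\ge s'+(2s+1)(s+1)n$. There are scalars $\alpha_i$ and an $n$-dimensional subspace $U$, orthogonal to the given vectors, such that $x^\top A_ix'=\alpha_i\langle x,x'\rangle$ for all $x,x'\in U$.

*Proof.* Let $r=(s+1)(n-1)+1$. Choose unit vectors $u_1,\dots,u_r$ in turn. Take each $u_l$ orthogonal to the given vectors and to $u_{l'}$, $A_iu_{l'}$ and $A_i^\top u_{l'}$, for all $i$ and all $l'<l$.

Tverberg's theorem (1966) states that any $r$ points in $\mathbb R^s$ can be partitioned into $n$ sets whose convex hulls share a point. Apply it to the points $(u_l^\top A_iu_l)_{i\le s}$, and call the common point $\alpha$. For each part, form $\sum_l\sqrt{\theta_l}\,u_l$, where the $\theta_l$ are convex weights representing $\alpha$ in that part. These $n$ vectors are orthonormal, and the form $A_i$ has matrix $\alpha_iI$ on them. ∎

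Apply the lemma to the upper-left $d\times d$ blocks of all matrices $W$ in (3). As the given vectors, take their off-diagonal blocks and the first $d$ coordinates of every $\xi$. If $d$ is large in terms of $m,N,n$, we obtain an $n$-dimensional $U$ on which

$$(x,y)^\top W(x',y')=\alpha_W\langle x,x'\rangle+\beta_Wyy',\qquad \xi^\top(x,y)=\gamma_\xi y.$$

Give the term (3) the weight $\gamma_\xi\prod_l\alpha_{W_l}$. Let $c(\mathbf j)$ be the total weight of the terms with word $\mathbf j$. Write

$$P_{\mathbf j}=x_{j_1}x_{j_1}^\top\cdots x_{j_k}x_{j_k}^\top.$$

For $x_j,q,w\in U$ and $y=Xw$, the part of $\omega^\top M_*z_*$ that is linear in $w$ equals

$$\sum_{\mathbf j\ne\emptyset}c(\mathbf j)\,q^\top P_{\mathbf j}w. \tag{4}$$

**Lemma A.2 (One rank per head).** For each position $\tau\le N$, the matrix $\big(c(\mathbf u\tau\mathbf v)\big)_{\mathbf u,\mathbf v}$, indexed by words with letters smaller than $\tau$, has rank at most $m$.

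*Proof.* Let $A_\ell$ be the bracket in (2) for $t=*$ in layer $\ell$, so that $M_*=A_L\cdots A_1E_*$. Let $\bar A_\ell$ be the same bracket with the sum restricted to $j<\tau$.

Consider a term that contains $\tau$ once and contains no larger letter. It uses no summand of any $A_\ell$ with $j>\tau$. The matrices $M_j$ with $j\le\tau$ do not contain $Z_\tau$. So the term uses a summand with $j=\tau$ exactly once, belonging to some head $i$ in some layer $\ell$. For this head, the terms in question are exactly those of

$$\big[\omega^\top\bar A_L\cdots\bar A_{\ell+1}V^i_{*\tau}M_\tau\big]\ Z_\tau\ \big[M_\tau^\top(B^i_{*\tau})^\top\bar A_{\ell-1}\cdots\bar A_1E_*z_*\big],$$

where $M_\tau$ is taken at the input of layer $\ell$.

The terms of the two brackets are chosen independently. Cutting (3) at $Z_\tau$ splits none of its constant matrices, so the weights multiply. Head $i$ therefore contributes a product $a_i(\mathbf u)b_i(\mathbf v)$ to $c(\mathbf u\tau\mathbf v)$. ∎

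### A.2 Dimension-Free Bounds on Coefficients

For a matrix-valued polynomial $F(X)$ and $e\in\mathbb N^N$, let $F_e$ be its part of degree $e_j$ in each row $x_j$.

**Lemma A.3.** Suppose that $\deg F\le2\Delta$ and $\|F(X)-\psi(C)\|\le\varepsilon$ for all admissible $X\in\mathbb R^{N\times d}$. There is $K=K(\Delta,\psi,\varepsilon)$, independent of $N$ and $d$, such that:

1. if $\|X\|\le1$, every homogeneous part of $F$ has norm at most $K$ at $X$;
2. if all $|x_j|\le1$, then $\|F_e(X)\|\le K$ for every $e$.

*Proof.* All norms are equivalent on polynomials of bounded degree in a bounded number of variables. We apply this to $q^\top Fw$, for unit vectors $q$ and $w$.

Let $\|X\|\le1$, with thin singular value decomposition $X=Q\Sigma Q'^\top$. Put

$$X_\theta=Q\Big((1-\theta)\tfrac{1+\sqrt\mu}{2}I+\theta\Sigma\Big)Q'^\top.$$

For $|\theta|\le(1-\sqrt\mu)/2$, this matrix is admissible, so $\|F(X_\theta)\|\le\sup|\psi|+\varepsilon$. Evaluating at $\theta=1$ bounds $F$ uniformly on the ball $\|X\|\le1$.

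Part 1 follows by taking coefficients of $\theta\mapsto F(\theta X)$ on $[-1,1]$. For part 2, we may assume that $e$ has at most $2\Delta$ nonzero entries. Set the other rows to zero, and scale the remaining rows by variables $|\theta_j|\le(2\Delta)^{-1/2}$. The resulting matrix has norm at most $1$, and $F_e(X)$ is the coefficient of $\theta^e$. ∎

Suppose in addition that, on a subspace of dimension greater than $\Delta$,

$$\sum_{e\in\{0,2\}^N}F_e(X)=\sum_{\mathbf j\text{ with distinct letters}}c(\mathbf j)P_{\mathbf j}. \tag{5}$$

Take orthonormal vectors $u_0,\dots,u_k$ in this subspace, set $x_{j_l}=(u_{l-1}+u_l)/\sqrt2$, and let $e$ equal $2$ on these $k$ positions and $0$ elsewhere. Only the ordering $j_1,\dots,j_k$ connects $u_0$ to $u_k$. Hence $u_0^\top F_eu_k=2^{-k}c(\mathbf j)$, and

$$|c(\mathbf j)|\le2^\Delta K\quad\text{for every word with distinct letters.} \tag{6}$$

### A.3 Accurate Limits Ignore the Order of the Examples

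The *pattern* of a word with $k$ distinct letters is the permutation $\sigma\in S_k$ that lists the ranks of its letters. A *pattern system* is a family $c=(c_\sigma)$ of real numbers indexed by permutations of length $k\ge1$, with $c_\sigma=0$ for $k>\Delta$.

For any word $\mathbf j$, let $\bar c(\mathbf j)$ be the average of $c_\sigma$ over the patterns obtained by breaking ties between equal letters. For $X$ of any size, define

$$G_c(X)=\sum_{\mathbf j\ne\emptyset}\bar c(\mathbf j)P_{\mathbf j}.$$

We say that $c$ has *cut rank at most $m$* if every finite matrix $\big(\bar c(\mathbf u_i\tau\mathbf v_{i'})\big)_{i,i'}$ has rank at most $m$, provided that each of its words has distinct letters and largest letter $\tau$.

The function $G_c$ arises by splitting examples. Let $X^{[r]}$ replace each row $x_j$ by $r$ consecutive copies of $x_j/\sqrt r$. This leaves $C$ unchanged. A word of length $k$ lifts to $r^k(1-O(1/r))$ words with distinct letters. Each lift has product $r^{-k}P_{\mathbf j}$, and all ways of breaking ties occur equally often. Therefore

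$$\sum_{\mathbf j\text{ with distinct letters}}\bar c(\mathbf j)P_{\mathbf j}(X^{[r]})\longrightarrow G_c(X)\qquad(r\to\infty). \tag{7}$$

**Proposition A.4.** Suppose that $\|G_c(X)-\psi(C)\|\le\varepsilon$ for admissible $X$ of every size. Then $c_\sigma$ depends only on the length of $\sigma$. If $c$ also has cut rank at most $m$, then $\varepsilon\ge\mathcal E_m(\psi)$.

*Proof.* **Order independence.** Let $\sigma\in S_k$, and let $s<s'$ satisfy $\sigma(s')=\sigma(s)+1$. Let $\sigma'$ exchange these two ranks. Such exchanges connect all of $S_k$, so it suffices to prove $c_\sigma=c_{\sigma'}$.

Let $H$ be any $n\times n$ matrix with $\|H\|\le1$. Put $H_s=H$, and $H_l=I$ for $l\ne s$. Let $u_0,\dots,u_k$ and $e_1,\dots,e_n$ be the standard bases of $\mathbb R^{k+1}$ and $\mathbb R^n$. Define $k$ groups of examples by

$$x_{l,i}=\tfrac12\big(u_{l-1}\otimes e_i+u_l\otimes H_l^\top e_i\big),\qquad 1\le l\le k,\quad 1\le i\le n.$$

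Their matrix $X$ is the average of two contractions, so $\|X\|\le1$. List the groups in increasing order of $\sigma(l)$, but interleave the adjacent groups $s$ and $s'$ as

$$x_{s,1},\ x_{s',1},\ x_{s,2},\ x_{s',2},\ \dots$$

Consider the entry of the degree-$2k$ part of $G_c(X)$ in row $u_0\otimes e_i$ and column $u_k\otimes e_{i'}$. Group $l$ connects only blocks $l-1$ and $l$. A contributing word of length $k$ must therefore visit groups $1,\dots,k$ in this order. Since

$$\langle x_{l,a},x_{l+1,b}\rangle=\tfrac14(H_l)_{ab},$$

the word must use index $i$ in groups $l\le s$ and index $i'$ in groups $l>s$. Its pattern is $\sigma$ if $i\le i'$, and $\sigma'$ otherwise. Thus the $(0,k)$ block equals

$$4^{-k}\big(c_{\sigma'}H+(c_\sigma-c_{\sigma'})\operatorname{triu}(H)\big),$$

where $\operatorname{triu}$ keeps the entries with $i\le i'$. By Lemma A.3, the norm of this block is at most $K$, for every $n$ and $H$.

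Now take $H_{ii'}=1/(\pi(i'-i))$ off the diagonal and $H_{ii}=0$. Hilbert's inequality gives $\|H\|\le1$. Testing on the constant unit vector gives

$$\|\operatorname{triu}(H)\|\ge\frac1{\pi n}\sum_{l=1}^{n-1}\frac{n-l}{l}\ge\frac{\ln n-1}{\pi}.$$

Letting $n\to\infty$ forces $c_\sigma=c_{\sigma'}$.

**Degree.** Write $c_k$ for the common coefficient at length $k$. Then $G_c(X)=p(C)$, where $p(z)=\sum_{k\ge1}c_kz^k$. Suppose that $p\ne0$, and let $D=\deg p$.

Choose mutually disjoint words $\mathbf u_i$ and $\mathbf v_i$ of length $i$, for $0\le i<D$, each with distinct letters. Take $\tau$ larger than all their letters. Then

$$\bar c(\mathbf u_i\tau\mathbf v_{i'})=c_{i+i'+1}.$$

This $D\times D$ matrix has $c_D\ne0$ on its antidiagonal and zeros below it. Its rank is $D$, so $D\le m$.

Finally, the prompt with the single example $x=\sqrt z$ gives $|p(z)-\psi(z)|\le\varepsilon$ for $z\in[\mu,1]$. Hence $\varepsilon\ge\mathcal E_m(\psi)$. ∎

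### A.4 Proof of Theorem 4.1

**Part 1.** Suppose that networks with error at most $\varepsilon=\mathcal E_m(\psi)-\eta$ exist with $\min(d,N)$ arbitrarily large. We construct a pattern system that contradicts Proposition A.4.

*The bilinear part.* Finite error implies that $f$ vanishes when $q=0$ or $w=0$. Write its part bilinear in $(q,w)$ as $q^\top F(X)w$. Scaling $q$ and $w$ to zero gives $\|F(X)-\psi(C)\|\le\varepsilon$ on admissible inputs. So Lemma A.3 applies, with the same $K$ for all these networks.

Replacing $z_j$ by $-z_j$ negates $h_j$ in every layer and leaves the other states unchanged. Hence $F_e=0$ unless all entries of $e$ are even.

Next, work modulo the ideal generated by the monomials of degree at least three in a single token. Induction on layers gives $h_t\equiv M_tz_t$, since the nonlinear terms of $\phi_t$ and the summand $j=t$ in (1) lie in this ideal. A term (3) with a repeated letter also lies in it. By (4), identity (5) therefore holds for the compression of $F$ to $U$.

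*Removing dependence on position.* Fix $n>\Delta$. Ramsey's theorem states that, for any $k$ and any finite number of colors, every coloring of the $k$-subsets of a sufficiently large set is constant on the $k$-subsets of some set of prescribed size.

We will color a $k$-subset of positions by the values $\lfloor n\,c(\mathbf j)\rfloor$ of its $k!$ orderings. By (6), the number of colors is bounded independently of $N$ and $d$. Choose $N(n)$ so that successive applications of the theorem, for $k=1,\dots,\Delta$, leave $n$ positions.

Take one of our networks with $N\ge N(n)$ and with $d$ large enough for the construction of $U$ with parameters $m,N(n),n$. Set all but $N(n)$ examples to zero and delete them. This does not increase the error. Construct $U$, and then apply Ramsey's theorem. We obtain a set $S_n$ of $n$ positions and a pattern system $c^{(n)}$ with

$$|c(\mathbf j)-\bar c^{(n)}(\mathbf j)|\le1/n$$

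for all words with distinct letters in $S_n$. By (6), a subsequence of $c^{(n)}$ converges to a pattern system $c^\infty$. Matrices of rank at most $m$ form a closed set, so Lemma A.2 shows that $c^\infty$ has cut rank at most $m$.

*Accuracy of the limit.* Fix an admissible $X$ with $N'$ rows, and fix $r$. For large $n$, embed the rows of $X^{[r]}$ isometrically in $U$. Place them in order at positions of $S_n$, with zeros elsewhere.

Consider an even multi-index $e\notin\{0,2\}^N$ supported on $s$ of these positions. Its entries sum to at least $2s+2$, so Lemma A.3 gives $\|F_e(X^{[r]})\|\le Kr^{-s-1}$. For each $s\le\Delta$, at most $(2\Delta rN')^s$ such indices contribute. Their total contribution is $O(1/r)$, uniformly in $n$.

The other indices are described by (5). Let $n\to\infty$ along the subsequence, and then let $r\to\infty$. By (7), $\|G_{c^\infty}(X)-\psi(C)\|\le\varepsilon$. This contradicts Proposition A.4.

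**Part 2.** Suppose that length-independent networks with error at most $\varepsilon=\mathcal E_m(\psi)-\eta$ exist for arbitrarily large $d$.

For such a network, a term (3) is specified by choices of heads in the expansion of (2), together with letters that satisfy certain order constraints. The constant matrices depend only on the choices of heads, and the number of these choices is bounded in terms of $m$. Hence, for any $n>\Delta$ and sufficiently large $d$, one $n$-dimensional subspace $U$ works for all $N$. On words with distinct letters, $c(\mathbf j)$ depends only on the pattern. This defines a pattern system $c^{(n)}$, which has cut rank at most $m$ by Lemma A.2.

Fix an admissible $X$ with rows in $U$, and $q,w\in U$ of norm at most $1$. Run the network on $X^{[r]}$, with labels $X^{[r]}w$ and query $q/\sqrt r$. There are $O(r)$ tokens, each of norm $O(r^{-1/2})$. Induction on layers gives, uniformly in $t$,

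$$\|M_t\|=O(1),\qquad h_t=M_tz_t+o(r^{-1/2}).$$

Indeed, $\phi(h)=\Lambda h+o(|h|)$, the summand $j=t$ is $O(r^{-3/2})$, and each of the $O(r)$ other summands has error $o(r^{-3/2})$.

Consequently $\sqrt r\,f-\omega^\top M_*(q,0)\to0$. In the expansion (3), words with repeated letters contribute $O(1/r)$. The remaining sum converges by the counting used for (7). Its limit is a polynomial $g(q,w)$ that satisfies

$$|g(q,w)-q^\top\psi(C)w|\le\varepsilon|q||w|.$$

By (4), its part linear in $w$ is $q^\top G_{c^{(n)}}(X)w$. Scaling $w$ to zero shows that $G_{c^{(n)}}$ has error at most $\varepsilon$ on all admissible inputs of dimension at most $n$.

Lemma A.3 and (6), applied to $G_{c^{(n)}}$, bound $c^{(n)}$ uniformly in $n$. Any subsequential limit then contradicts Proposition A.4.

**Part 3.** Let $p(z)=\sum_{k=1}^mc_kz^k$ attain $\mathcal E_m(\psi)$. Each token stores $x_t$, $y_t$, a vector $v_t$ initialized to $c_mx_t$, and an output coordinate. For $k=m-1,\dots,1$, one head performs

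$$v_t\leftarrow c_kx_t+\sum_{j<t}\langle v_t,x_j\rangle x_j.$$

A last head writes $\sum_{j<t}\langle v_t,x_j\rangle y_j$ to the output coordinate. At the query, this equals $q^\top p(C)w$. ∎

### A.5 Proof of Corollary 4.3

For $s>1$, the best uniform approximation of $1/(s-x)$ on $[-1,1]$ by a polynomial of degree at most $m$ has error $(s-\sqrt{s^2-1})^m/(s^2-1)$ (Chebyshev; see Achieser, 1956).

Put $x=1-2z$ and $s=1+2\lambda$. Then $1-\psi(z)=2\lambda/(s-x)$ and $s-\sqrt{s^2-1}=\rho$. Hence

$$\mathcal E_m(\psi)\ge\frac{\rho^m}{2(1+\lambda)}=\tfrac12(1-1/\kappa)\rho^m.$$

For the second claim, take any prompt with $\|X\|\le1$ and $y=Xw$, where $|w|\le1$. Multiply its examples by $\sqrt{1-1/\kappa}$, and prepend the $d$ examples $(e_i/\sqrt\kappa,0)$. The new covariance lies between $I/\kappa$ and $I$. The new label vector has norm at most $|w|$, and the least-squares prediction is $q^\top C(C+\lambda I)^{-1}w$.

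By causality, the states of the prepended examples are constants. Their contribution to (1) at a later position is linear in $h_t$, so it can be absorbed into $\phi_t$. The scaling can be absorbed into $E_t$. We obtain a causal polynomial network for ridge regression, with $m$ heads, $N-d$ examples and error at most $\varepsilon$. Part 1 of Theorem 4.1 now applies. ∎

### A.6 Proof of Proposition 4.6

Let $L=\lceil\log_2(2\kappa/\varepsilon)\rceil$, $s=2^L$ and $C_t=\sum_{j\le t}x_jx_j^\top$. For $0\le l\le L$, define

$$R_t^l=\big(I+(2^l-1)C_t\big)^{-1},\qquad S_t^l=2^lC_tR_t^l,\qquad a_t^l=R_t^lx_t,\qquad b_t^l=R_{t-1}^lx_t.$$

At the query we need only $b_*^l=R_N^lq$. We have $0\preceq S_t^l\preceq I$ and $|a_t^l|,|b_t^l|\le|x_t|$. The resolvent identity and $R_t^{l+1}=(I+S_t^l)^{-1}R_t^l$ give

$$S_t^l=2^l\sum_{j\le t}a_j^l(b_j^l)^\top,\qquad a_t^{l+1}=(I+S_t^l)^{-1}a_t^l,\qquad b_t^{l+1}=(I+S_{t-1}^l)^{-1}b_t^l.$$

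Given the vectors at level $l$, one causal head multiplies by $S_t^l$ or by $S_{t-1}^l$. We compute the next level using the first $J$ terms of

$$(I+S)^{-1}=\tfrac12\sum_{i\ge0}\big((I-S)/2\big)^i.$$

Suppose that the stored vectors have error at most $\delta_l|x_t|$, with $\delta_l\le1/(6sd)$. Since $\sum_j|x_j|^2\le d$, the matrices $\tilde S$ formed from them have error at most $3sd\delta_l\le1/2$. Thus $\|(I-\tilde S)/2\|\le3/4$ and $\|(I+\tilde S)^{-1}\|\le2$. Adding the truncation, input and matrix errors gives

$$\delta_{l+1}\le4(3/4)^J+2\delta_l+6sd\,\delta_l.$$

As $\delta_0=0$, induction gives $\delta_l\le(8sd)^L(3/4)^J$, provided this bound is at most $1/(6sd)$. Some $J=O(L\log(sd))$ makes it at most $\varepsilon/(6sd)$.

A final head outputs $s\sum_j\langle\tilde b_*^L,x_j\rangle y_j$. This differs from $q^\top S_N^Lw$ by at most $s\delta_L|q||w|$. For $z\in[1/\kappa,1]$,

$$0\le1-\frac{sz}{1+(s-1)z}\le\frac\kappa s\le\frac\varepsilon2.$$

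The total error is therefore at most $\varepsilon$, and the number of heads is at most $2JL+1=O(L^2\log(sd))$. ∎
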